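# Majority-Rule Social Learning on Preferential Attachment Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents who receive binary signals of fixed precision and act in a uniformly random order. Each follows the majority among her own signal and the actions of her earlier neighbors. The network grows by preferential attachment with weights $\text{degree}^{\alpha}$, and the number of links per new vertex is chosen optimally. We prove that the expected number of mistakes has order $\log n$ for $0\le\alpha\le\frac12$, order $\log n\,(\log\log n)^{(2\alpha-1)/(1-\alpha)}$ for $\frac12<\alpha<1$, and order $(\log n/\log\log n)^2$ for $\alpha=1$. It is at least a positive power of $n$ for every $\alpha>1$, and on every celebrities graph. Under this rule, therefore, a Barabási–Albert graph of the right density improves on all celebrities graphs from polynomially to polylogarithmically many mistakes.

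## 1 Introduction

A person choosing between two products often counts how many of her acquaintances bought each one. Some people appear in many more such counts than others. Their visibility spreads a good choice quickly when they are well informed. It spreads a bad choice just as quickly when they happen to decide before anyone knows much.

Bahar, Arieli, Smorodinsky and Tennenholtz (2020) exhibit the first effect. They study the *celebrities graph*, a complete bipartite graph with one small side, and show that almost all Bayesian agents on it act correctly under a random arrival order. They then simulate the majority rule on preferential attachment graphs, in which each new vertex picks $k$ neighbors with weights $\text{degree}^\alpha$. From runs with 1000 agents they conclude that these graphs fall short of the celebrities graph and approach its performance as $\alpha$ grows.

We analyze the simulated model in large populations, where the second effect becomes decisive. Once the density of each network is optimized, the Barabási–Albert graph ($\alpha=1$) overtakes both the celebrities graph and every graph with $\alpha>1$.

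### 1.1 Our contributions

All our results concern the majority rule, with the signal precision and $\alpha$ held fixed.

- For every $\alpha\in[0,1]$ we determine, up to a constant factor, the least expected number of mistakes over all $k$. The order $\log n$, which is optimal among all graphs, is attained exactly when $\alpha\le\frac12$.
- For the same values of $\alpha$ we locate the critical density up to a constant factor. Slightly sparser graphs make polylogarithmically many mistakes in expectation. Denser ones make at least $\sqrt n$.
- For every $\alpha>1$ and every $k$ we prove a polynomial lower bound. For celebrities graphs the bound is $\Omega(n^{1/3})$. We do not determine the exact exponent for $\alpha>1$.

#### A positive interpretation

Popularity is harmless up to a point. As long as the attractiveness of an agent grows no faster than the square root of her degree, hubs cost at most a constant factor. From there to linear growth they cost an unbounded but sublogarithmic factor. Beyond linear growth they cost a power of $n$.

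#### A constructive interpretation

A designer who wants an expected error fraction below $\epsilon$ needs $\Omega(\epsilon^{-3/2})$ agents with a celebrities graph. With preferential attachment and $\alpha\le\frac12$, a population of $O(\epsilon^{-1}\log\epsilon^{-1})$ suffices. The networks achieving this are dense, with $k$ of order $n/\log n$.

### 1.2 Multi-issue and single-issue learning

The majority rule treats each issue separately. Our bounds therefore apply to any weighted average of issues with uniform orders and a common precision. As in Bahar et al., relabeling the vertices at random extends them to arbitrary orders chosen independently of the graph, the labels and the signals. We accordingly discuss one issue.

### 1.3 Related literature

Information cascades go back to Banerjee (1992) and Bikhchandani et al. (1992). After Bahar et al., further networks on which Bayesian agents learn in a random order were constructed by Arieli et al. (2020) and Guo et al. (2026). Lu et al. (2024) show that preferential attachment with constant $k$ fails under a random order, although Bayesian agents learn on it under a tailored order.

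The closest quantitative work is Wan et al. (2016). They prove that the majority rule makes $\Theta(\log n)$ mistakes on a suitably dense Erdős–Rényi graph, and that no topology or decision rule improves this order. Peres et al. (2017) obtain a related sharp rate when all past actions are observed. Our upper bound shares with Wan et al. the idea of maintaining a lead for the correct action. The additional difficulty is the presence of hubs, which is also the source of the phase transitions. Hisakado and Mori (2016) study herders who sample a fixed number of predecessors on growing networks. Bahrani et al. (2020) study repeated majority updates on preferential attachment trees.

The degree profiles we use are familiar from sparse models: see Barabási and Albert (1999) for $\alpha=1$, Dereich and Mörters (2009) for $\alpha<1$, and Oliveira and Spencer (2005) for $\alpha>1$. Dereich and Mörters also find a transition at $\alpha=\frac12$, for the persistence of the largest hub. Here $k$ is nearly linear in $n$ and neighbors are sampled without replacement, so we prove the estimates we need. We use the representation of such sampling by exponential clocks (see Rosén, 1997).

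## 2 Model

The state is $\theta\in\{-1,+1\}$. Given the state, agents receive independent signals that equal $\theta$ with probability $p\in(\frac12,1)$. Put $q=1-p$. By symmetry we take $\theta=+1$.

The agents are the vertices $1,\dots,n$ of an undirected graph. They act in a uniformly random order $v_1,\dots,v_n$, independent of the graph and the signals. An agent's *margin* is the sum of the actions of her earlier neighbors. She follows the majority of those actions and her signal, and breaks ties by her signal. Equivalently, she plays the sign of her margin if its absolute value is at least 2, and her signal otherwise. Her action is nondecreasing in her margin.

**Definition 2.1.** Let $1\le k<n$ and $\alpha\ge0$. The graph $PowPA(n,k,\alpha)$ starts from a clique on the *seeds* $1,\dots,k$. Each vertex $j>k$ picks $k$ distinct vertices $i<j$ as neighbors, one at a time, with probabilities proportional to $d_i(j)^\alpha$ among those not yet picked. Here $d_i(j)$ is the degree of $i$ in the graph on $1,\dots,j-1$.

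Let $\mathrm{Err}(n,k,\alpha)$ be the expected number of wrong actions, where the expectation is over the graph, the order and the signals. We write
$$m=\frac nk,\qquad \beta=\frac{\alpha}{1-\alpha}\quad(\alpha<1).$$

**Definition 2.2.** A *celebrities graph* is a complete bipartite graph between $M\le n/2$ celebrities and $n-M$ commoners. We also allow arbitrary links among the celebrities.

## 3 Results

Throughout, $p$ and $\alpha$ are fixed and $n$ is sufficiently large.

**Theorem 3.1.** *For $0\le\alpha\le1$,*
$$\min_k \mathrm{Err}(n,k,\alpha)=\begin{cases}\Theta(\log n), & 0\le\alpha\le\frac12,\\[2pt] \Theta\big(\log n\,(\log\log n)^{\frac{2\alpha-1}{1-\alpha}}\big), & \frac12<\alpha<1,\\[2pt] \Theta\big((\log n/\log\log n)^2\big), & \alpha=1.\end{cases}$$

This follows from a threshold in the density. Define
$$\Phi(m)=\begin{cases}m, & 0\le\alpha\le\frac12,\\ m\,(\log em)^{1-\beta}, & \frac12<\alpha<1,\\ \sqrt m\,\log em, & \alpha=1.\end{cases}$$

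**Theorem 3.2.** *For $0\le\alpha\le1$ there are constants $c_0,C_0,\nu>0$ such that:*

1. *If $\Phi(m)\ge C_0\log n$ and $m\le n^\nu$, then $\mathrm{Err}(n,k,\alpha)=\Theta(m)$.*
2. *If $\Phi(m)\le c_0\log n$, then $\mathrm{Err}(n,k,\alpha)\ge\sqrt n$.*

**Theorem 3.3.** *For each $\alpha>1$ there is $c>0$ such that $\mathrm{Err}(n,k,\alpha)\ge n^c$ for all $k$. Every celebrities graph has $\Omega(n^{1/3})$ expected mistakes.*

**Proofs intuition:** About $m$ agents act in isolation, so order $m$ mistakes are unavoidable. The other cost is a wrong herd, which is rare but involves order $n$ agents. The best $m$ is roughly the least one that makes its probability $1/n$.

A wrong herd can start in two ways. The isolated agents may be unlucky, which has probability $e^{-\Theta(m)}$. Alternatively, seeds may arrive first and be wrong. For $\alpha<1$, a seed is adjacent to a typical agent with probability about $(\log m)^\beta/m$. Hence about $m/(\log m)^\beta$ seeds are needed, and each early seed costs a factor of about $1/m$. This second route is the likelier one exactly when $\beta>1$, that is, when $\alpha>\frac12$. For $\alpha=1$ it takes about $\sqrt m$ seeds, and for $\alpha>1$ a constant number of hubs suffices.

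The upper bound must exclude all other routes. We first show that the late-born vertices keep a lead for the correct action even if all the early-born vertices are wrong (Lemma 4.5). We then show that the early-born vertices cannot sustain their own mistakes (Lemma 4.6).

## 4 Detailed proofs

The letters $c,C$ denote positive constants that depend only on $p$ and $\alpha$ and may change between occurrences. Further dependence is shown by a subscript, and $\asymp$ denotes equality up to such constants. We use the fact that Chernoff's moment generating function bounds also hold for sampling without replacement (Hoeffding, 1963).

### 4.1 Auxiliary results

**Lemma 4.1.** *On any graph, the expected number of mistakes is at least $\max\{q\Gamma,\,nq^{2\Gamma}\}=\Omega(\log n)$, where $\Gamma=\sum_v 1/(\deg v+1)$. In particular,*
$$\mathrm{Err}(n,k,\alpha)\ge\max\{qm/3,\ nq^{2m}\}.$$

**Proof:** As in the Caro–Wei bound, the expected number of agents with no earlier neighbor is $\Gamma$. Each of them errs with probability $q$. Let $R$ count the agents with at most one earlier neighbor, so $\mathbb ER\le2\Gamma$. If all their signals are wrong, then by induction everyone is wrong. This has probability $\mathbb Eq^R\ge q^{2\Gamma}$. Finally, $PowPA$ has minimum degree at least $k$ and average degree at most $2k$, so $m/3\le\Gamma\le m$. ∎

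The next lemma shows that a small lead among an agent's neighbors is amplified by her action.

**Lemma 4.2.** *There are $\gamma\in(0,\frac1{100}]$ and $\rho>0$, depending only on $p$, with the following property. Let $X_i\in\{-1,0,1\}$ be finitely many independent variables. Put $W=\sum_i\mathbb P(X_i\ne0)$ and $D=\sum_i\mathbb EX_i$, and suppose $D\ge\gamma W-\gamma$. Then:*

*(a) $\mathbb P(\sum_iX_i\le1)\le2e^{-\gamma^2W/4}$.*

*(b) If also $\mathbb P(X_i\neq0)\le\rho$ for all $i$, an agent with margin $\sum_iX_i$ and an independent signal has expected action at least $10\gamma$.*

**Proof:** Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, we have $\mathbb E\exp(-\frac\gamma2\sum X_i)\le\exp(-\gamma D/2+\gamma^2W/4)$. Markov's inequality gives (a).

For (b), first let the margin $S$ be a difference of independent Poisson variables with means $A$ and $B$, where $A-B\ge\gamma(A+B)$. The expected action is
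$$g=\mathbb P(S\ge2)-\mathbb P(S\le-2)+(p-q)\mathbb P(|S|\le1).$$
As $B\le e^{-2\gamma}A$, we have $\mathbb P(S=-d)\le e^{-2\gamma d}\,\mathbb P(S=d)$ for $d\ge0$. Choose an absolute constant $W_0$ such that $\mathbb P(|S|\ge50)\ge\frac12$ whenever $A+B\ge W_0$. Set $\gamma=\min\{\frac1{100},(p-q)e^{-W_0}/20\}$.

If $A+B\ge W_0$, then $g\ge\frac12\tanh(50\gamma)\ge20\gamma$. Otherwise $g\ge(p-q)e^{-W_0}\ge20\gamma$. If we only know $A-B\ge\gamma(A+B)-\gamma$, then increasing $A$ by $2\gamma$ restores the stronger inequality and changes $S$ with probability at most $2\gamma$. In that case $g\ge16\gamma$.

Now put $W_1=4\gamma^{-2}\log8$ and $\rho=\gamma/W_1$. If $W\ge W_1$, part (a) makes the expected action at least $\frac12$. If $W<W_1$, couple each $X_i$ with a difference of independent Poisson variables of means $\mathbb P(X_i=1)$ and $\mathbb P(X_i=-1)$. The standard coupling fails with probability at most $\mathbb P(X_i\ne0)^2$. The expected action is therefore at least $16\gamma-2\rho W\ge10\gamma$. ∎

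We turn to the graph. Below, $\delta$ denotes a deterministic quantity of the form $Cm^Cn^{-c}$, which we enlarge finitely many times. Fix $\nu\in(0,\frac1{100}]$ so small that all these quantities are $o(1)$ when $m\le n^\nu$.

Let $f(z)=1-e^{-z}$. By concavity,
$$f(uz)\le uf(z)\qquad(u\ge1).\tag{1}$$
Take independent standard exponential variables $E_{ij}$ for $i<j$. The variables $U_{ij}=f(E_{ij})$ are uniform on $[0,1]$. Vertices $1,\dots,k+1$ form a clique. We generate the rest of the graph by linking each $j\ge k+2$ to the $k$ vertices with the smallest clocks $E_{ij}/d_i(j)^\alpha$. If $T_j$ is the $k$th smallest clock, then
$$i\text{ is linked to }j\iff U_{ij}\le f\big(T_jd_i(j)^\alpha\big).$$
Define $t_j$, $\pi_{ij}$ and $b_i(j)$ by
$$\pi_{ij}=f\big(t_jd_i(j)^\alpha\big),\qquad\sum_{i<j}\pi_{ij}=k,\qquad b_i(j)=k+\sum_{\max(i,k+1)<l<j}\pi_{il}.$$
These quantities are determined by the graph on $1,\dots,j-1$.

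**Lemma 4.3.** *Let $\alpha\ge0$ and $m\le n^\nu$. There is an event $\mathcal G$, determined by the $U_{ij}$ and of probability at least $1-n^{-2}$, on which*
$$\big|f(T_jd_i(j)^\alpha)-\pi_{ij}\big|\le\delta\pi_{ij},\qquad|d_i(j)-b_i(j)|\le\delta k$$
*for all $i<j$ with $k+2\le j\le n$. The second bound also holds for $j=n+1$.*

**Proof:** Condition on the graph before $j$ and write $d_i=d_i(j)$. The number of clocks below $t$ is a sum of independent indicators with mean $F(t)=\sum_if(td_i^\alpha)$. Put $\delta_0=k^{-1/3}$. Chernoff's bound at the points where $F=(1\pm\delta_0)k$, when they exist, gives $|F(T_j)-k|\le\delta_0k$ except with probability $2e^{-ck^{1/3}}$.

Put $y_i=e^{-t_jd_i^\alpha}$ and $y_i'=e^{-T_jd_i^\alpha}$. All the differences $y_i-y_i'$ have the same sign, so $\sum_i|y_i-y_i'|\le\delta_0k$. For any $i,l$ we have $y_i=y_l^r$ and $y_i'=(y_l')^r$, where $r=(d_i/d_l)^\alpha$. All degrees lie in $[k,j]$.

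- If $j\le4k$, choose $l$ with $|y_l-y_l'|\le\delta_0$. Since $4^{-\alpha}\le r\le4^\alpha$, we get $|y_i-y_i'|\le4^\alpha\delta_0^{4^{-\alpha}}$.
- If $j>4k$, at least $2k$ indices have $y_l\ge\frac12$, and one of them has $|y_l-y_l'|\le\delta_0$. The derivative of $y^r$ on $[\frac14,1]$ is at most $4r$, so $|y_i-y_i'|\le4m^\alpha\delta_0$.

By (1), $\pi_{ij}\ge m^{-\alpha}\max_l\pi_{lj}\ge m^{-\alpha-1}$. The first bound follows.

Consequently $d_i(j)-k$ lies between the two sums $\sum_l\mathbf 1\{U_{il}\le(1\pm\delta)\pi_{il}\}$, over the range of $l$ that defines $b_i(j)$. By Azuma's inequality, both are within $\delta n+n^{2/3}$ of $b_i(j)-k$, except with probability $Ce^{-cn^{1/3}}$. Enlarge $\delta$ and take a union bound. ∎

For $\alpha\le1$ we can replace the $\pi_{ij}$ by deterministic numbers. Put $x_i=\max(i,k)/n\in[1/m,1]$, and for $x,y\in(0,1]$ let
$$\lambda(x,y)=\frac{(1+|\log(x/y)|)^\beta}{\max(x,y)}\quad(\alpha<1),\qquad\lambda(x,y)=\frac1{\sqrt{xy}}\quad(\alpha=1).$$
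Doubling an argument changes $\lambda$ by a bounded factor. Moreover,
$$1\le\frac1{\max(x,y)}\le\lambda(x,y)\le\frac C{\sqrt{xy}},\qquad\frac1n\sum_ix_i^{-1/2}\le2.\tag{2}$$

**Lemma 4.4.** *Let $0\le\alpha\le1$ and $m\le n^\nu$. There are deterministic numbers $\kappa_{ij}=\kappa_{ji}\le1$ with $\kappa_{ij}\asymp\lambda(x_i,x_j)/m$ for $i\ne j$, such that on $\mathcal G$ the link $ij$ is present if $U_{ij}\le(1-\delta)\kappa_{ij}$ and absent if $U_{ij}>(1+\delta)\kappa_{ij}$.*

**Proof:** For $i<j\le k+1$ put $\kappa_{ij}=1$. Give each vertex a nominal degree $\bar d_i(j)$, equal to $k$ at $j=\max(i,k+1)+1$. For $j\ge k+2$ define $\tau_j$ and $\kappa_{ij}$ recursively by
$$\kappa_{ij}=f\big(\tau_j\bar d_i(j)^\alpha\big),\qquad\sum_{i<j}\kappa_{ij}=k,\qquad\bar d_i(j+1)=\bar d_i(j)+\kappa_{ij}.$$
Then $k\le\bar d_i(j)\le\bar d_1(j)\le j$ and $\sum_{i<j}\bar d_i(j)=k(2j-k-3)$.

By Jensen's inequality, $k\le\tau_j\sum_i\bar d_i(j)^\alpha\le\tau_jj(2k)^\alpha$. Also $(j-1)f(\tau_jk^\alpha)\le k$. Using the first fact for the lower bound, and the second with (1) for the upper bound, we obtain
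$$\kappa_{ij}\asymp\frac kj\Big(\frac{\bar d_i(j)}k\Big)^\alpha,\qquad\kappa_{ij}\le\frac{2\bar d_i(j)}j.\tag{3}$$

If $\alpha<1$, then by (3) the quantity $(\bar d_i(j)/k)^{1-\alpha}$ increases by order $1/j$ at step $j$. It is therefore of order $1+\log(x_j/x_i)$, and (3) gives the claimed size of $\kappa_{ij}$.

If $\alpha=1$, the ratios $\kappa_{ij}/\bar d_i(j)$, weighted by $\bar d_i(j)$, have average $1/(2j-k-3)$. By concavity the ratio is smallest at $i=1$, so $\bar d_1(j)\le C\sqrt{jk}$. For $j>2k$ we have $\tau_j\le C/j$, and all the ratios lie in $[\tau_j-\tau_j^2\bar d_1(j),\tau_j]$. Hence
$$\frac{\kappa_{ij}}{\bar d_i(j)}=\frac1{2j}+O\big(\sqrt k\,j^{-3/2}\big).$$
By (3), this also holds for $j\le2k$. The error terms have bounded sum, so $\bar d_i(j)\asymp k\sqrt{x_j/x_i}$. Again (3) gives the claim.

It remains to compare $\pi$ and $\kappa$ on $\mathcal G$. Let $e_j=\max_i|b_i(j)/\bar d_i(j)-1|$, so that $e_{k+2}=0$. While $e_j+\delta\le\frac1{10}$, all the ratios $d_i(j)/\bar d_i(j)$ lie in $[u^{-1},u]$, where $u=1+C(e_j+\delta)$. The defining equations give $t_j/\tau_j\in[u^{-1},u]$, and then (1) gives $\pi_{ij}/\kappa_{ij}\in[u^{-2},u^2]$. By (3),
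$$e_{j+1}\le e_j+C(e_j+\delta)/j.$$
Thus $e_j+\delta\le\delta m^C=o(1)$ throughout. Enlarging $\delta$ and applying Lemma 4.3 completes the proof. ∎

**Two comparison processes.** Call a pair *sure* if $U_{ij}\le(1-\delta)\kappa_{ij}$, and *doubtful* if $(1-\delta)\kappa_{ij}<U_{ij}\le(1+\delta)\kappa_{ij}$. In the *lower process*, a predecessor contributes her action to the margin if the pair is sure, $-1$ if it is doubtful, and $0$ otherwise. The *upper process* uses $+1$ for doubtful pairs. Both use the true order and signals. By monotonicity, on $\mathcal G$ every true action lies between the corresponding lower and upper actions.

We analyze these processes without conditioning on $\mathcal G$. In either one, let $a_s$ be the action of $v_s$. Let $\mathcal F_s$ record $v_1,\dots,v_s$, their signals, and the variables $U_{ij}$ among them. With $\kappa_{vv}=0$, put
$$W_v(s)=\sum_{r\le s}\kappa_{vv_r},\qquad D_v(s)=\sum_{r\le s}\kappa_{vv_r}a_r.$$
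Given $\mathcal F_{s-1}$ and $v_s=v$, the contributions to the margin of $v$ are independent. Their parameters in Lemma 4.2 differ from $W_v(s-1)$ and $D_v(s-1)$ by at most $3\delta W_v(s-1)$. By (2),
$$W_{v_s}(s-1)\ge c(s-1)/m.\tag{4}$$

### 4.2 Sublinear and linear attachment

For the next two lemmas, assume the hypotheses of Theorem 3.2(1) and consider the lower process. Note that $m\ge\Phi(m)/2\ge\frac12C_0\log n$. Put $L=\lfloor\sqrt n\rfloor$. We will choose a small constant $\eta=2^{-l_0}$, and then a large $C_0$. Call $v$ *young* if $x_v>\eta$, and *old* otherwise.

Let $s_*$ be the first $s$ at which some young $v$ violates
$$D_v(s)\ge2\gamma W_v(s)-\gamma,\tag{5}$$
with $s_*=\infty$ if there is none.

**Lemma 4.5.** *If $\eta$ is small enough and $C_0$ is large enough given $\eta$, then $\mathbb P(s_*\le L)\le n^{-2}$.*

**Proof:** Suppose $s\le s_*$ and $v_s$ is young. By (2), each contribution to her margin is nonzero with probability at most $C/\sqrt{\eta m}\le\rho$. Since (5) holds at $s-1$, Lemma 4.2(b) gives
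$$\mathbb E[a_s\mid\mathcal F_{s-1},v_s]\ge10\gamma.\tag{6}$$

Fix a young $v$ and put $y=x_v$. The function $\Phi$ enters through the bound
$$\Phi(m)\,\frac{\lambda(x,y)}m\le C_\eta\log\frac ex\qquad(1/m\le x\le1).\tag{7}$$
For $\alpha<1$, this follows from $\lambda(x,y)\le C_\eta(\log\frac ex)^\beta$ and $1\le\log\frac ex\le\log em$. For $\alpha=1$, it follows from $\sqrt t/\log et\le C\sqrt m/\log em$ for $1\le t\le m$.

Put $\omega=c_1\Phi(m)$ and $z_w=\omega\kappa_{vw}$. By (7), a small enough $c_1=c_1(\eta)>0$ ensures that
$$z_w\le\gamma\quad(w\text{ young}),\qquad e^{2z_w}\le2(\eta/x_w)^{1/4}\quad(w\text{ old}).$$
Let $Y_s=\exp\{-\omega(D_v(s)-2\gamma W_v(s))\}$. For $s\le\min(s_*,L)$, use (6) when $w$ is young and $|a_s-2\gamma|\le2$ when $w$ is old:
$$\mathbb E\Big[\frac{Y_s}{Y_{s-1}}-1\,\Big|\,\mathcal F_{s-1},v_s=w\Big]\le\begin{cases}-8\gamma z_w+4z_w^2\le-4\gamma z_w,&w\text{ young},\\ 2z_we^{2z_w}\le4z_w(\eta/x_w)^{1/4},&w\text{ old}.\end{cases}$$
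By (2), with constants independent of $\eta\le\frac14$,
$$\sum_{w\text{ old}}\kappa_{vw}(\eta/x_w)^{1/4}\le Ck\sqrt{\eta/y},\qquad\sum_{w\text{ young}}\kappa_{vw}\ge ck\log\frac ey.$$
Removing the agents who have already acted lowers the second sum by at most $L=o(k)$. Furthermore,
$$\sup_{\eta<y\le1}\frac{\sqrt{\eta/y}}{\log(e/y)}\longrightarrow0\qquad(\eta\to0),$$
as one sees by splitting at $y=\sqrt\eta$.

The next agent is uniform among those remaining. For small $\eta$, the negative terms therefore dominate, and $Y$ stopped at $\min(s_*,L)$ is a supermartingale with $Y_0=1$. The probability that $s_*\le L$ and $v$ violates (5) at $s_*$ is thus at most $e^{-\gamma\omega}$. This is at most $n^{-3}$ for large $C_0$. Sum over $v$. ∎

**Lemma 4.6.** *Let $\mathcal M$ be the set of wrong agents among the first $L$. For suitable $\eta$ and $C_0$, there is a random variable $Z\ge0$ with $\mathbb EZ=O(m)$ such that, with probability $1-O(n^{-2})$,*
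$$|\mathcal M|\le Z\le L/(10m).$$

**Proof:** Put $A(y)=\log(1/\eta)$ if $\alpha<1$, and $A(y)=y^{-1/2}$ if $\alpha=1$. We claim that, with probability at least $1-n^{-2}$,
$$W_{v_s}(s-1)\ge c\,sA(x_{v_s})/m\qquad\text{whenever $v_s$ is old and }m<s\le L,\tag{8}$$
where $c$ does not depend on $\eta$. For $\alpha=1$ this always holds, because $\lambda(x,y)\ge y^{-1/2}$. For $\alpha<1$, each young predecessor $w$ contributes at least $c/(mx_w)$. The numbers $\mathbf 1\{w\text{ young}\}/x_w$ are at most $1/\eta$ and have average $(1+o(1))\log(1/\eta)$. Hoeffding's inequality bounds the failure probability at $s$ by $e^{-c_\eta s}$, which is at most $n^{-3}$ for large $C_0$.

For $s\le L$, call $v_s$ *exposed* if she is old, $s>m$, and $D_{v_s}(s-1)<W_{v_s}(s-1)/2$. Call her an *accident* if she is wrong, is not exposed, and $s\le s_*$. By Lemma 4.2(a), (4) and (5),
$$\mathbb P(v_s\text{ is an accident}\mid\mathcal F_{s-1},v_s)\le Ce^{-cs/m}.\tag{9}$$
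For $s\le m$ this bound is trivial. Let $\Psi=\sum_{i\in\mathcal M}x_i^{-1/2}$, and let $\Psi_0$ be the same sum over accidents. By (2) and (9), $\mathbb E\Psi_0\le Cm$.

To count the exposed agents, divide the old vertices into classes
$$I_l=\{i:2^{-l-1}<x_i\le2^{-l}\},\qquad l_0\le l\le\log_2m.$$
Let $N_l(s)$ count the members of $I_l$ among the first $s$ agents, and put $\xi_l=\max_{0\le s\le L}(N_l(s)-4\cdot2^{-l}s)$. Each of the first $L$ agents belongs to $I_l$ with conditional probability at most $2\cdot2^{-l}$. Hence $\exp(N_l(s)-4\cdot2^{-l}s)$ is a supermartingale, and $\mathbb P(\xi_l\ge t)\le e^{-t}$.

Now assume (8) and $s_*>L$. If $v_s$ is exposed, wrong predecessors account for more than a quarter of $W_{v_s}(s-1)$. An exposed $v_s\in I_l$ must therefore satisfy
$$s\le\frac C{A(2^{-l})}\sum_{i\in\mathcal M}\lambda(x_i,2^{-l}).$$
The number of exposed agents in $I_l$ is at most $\xi_l$ plus $4\cdot2^{-l}$ times this bound. Each contributes at most $2^{(l+1)/2}$ to $\Psi$, so
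$$\Psi\le\Psi_0+C\sum_l2^{l/2}\xi_l+C\sum_{i\in\mathcal M}\sum_{l\ge l_0}\frac{2^{-l/2}\lambda(x_i,2^{-l})}{A(2^{-l})}.\tag{10}$$
For $\alpha=1$, the inner sum is at most $C\sqrt\eta\,x_i^{-1/2}$. For $\alpha<1$, we have $\sqrt{xy}\,\lambda(x,y)=e^{-u/2}(1+u)^\beta$ with $u=|\log(x/y)|$. This has bounded sum over dyadic $y$, so the inner sum is at most $Cx_i^{-1/2}/\log(1/\eta)$.

These constants do not depend on $\eta$. For small $\eta$, the last term of (10) is thus at most $\Psi/2$, and
$$|\mathcal M|\le\Psi\le Z:=2\Psi_0+2C\sum_l2^{l/2}\xi_l.$$
We have $\mathbb EZ=O(m+\sqrt m)$. With probability $1-O(n^{-2})$, every $\xi_l$ is at most $\log^2n$ and, by (9), no accident occurs after position $m\log^2n$. Then $Z\le Cm^{3/2}\log^2n\le L/(10m)$. ∎

**Proof of Theorem 3.2(1):** Lemma 4.1 gives the lower bound. For the upper bound, return to the true process. On $\mathcal G$, its wrong agents among the first $L$ all belong to $\mathcal M$. Since the minimum degree is at least $k$, with probability $1-O(n^{-2})$ every vertex has at least $L/(2m)$ neighbors among the first $L$ agents.

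Suppose these events and the event of Lemma 4.6 hold. By induction, every later agent has margin at least $L/(2m)-2|\mathcal M|\ge2$ and acts correctly. Hence $\mathrm{Err}\le\mathbb EZ+n\cdot O(n^{-2})=O(m)$. ∎

**Proof of Theorem 3.2(2):** If $m\le\log n/(4\log(1/q))$, Lemma 4.1 gives the result. For small $c_0$ this covers $\alpha\le\frac12$. In the remaining cases we may assume $\frac12<\alpha\le1$ and $c\log n\le m\le\log^2n$.

Let $K$ be a large constant and $h=\lceil Km/\lambda(1/m,1)\rceil$. Let $\mathcal H$ be the event that the first $h$ agents are seeds with wrong signals. It is independent of the $U_{ij}$, and
$$\mathbb P(\mathcal H)\ge(q/(2m))^h\ge e^{-C_K\Phi(m)}.$$
On $\mathcal H$ these $h$ agents all act wrongly. Condition on $\mathcal H$, and run the upper process from position $h+1$, starting from these actions. On $\mathcal G$ it still dominates the true process.

For $1/m\le y\le1$ we have $\lambda(1/m,y)\ge c\lambda(1/m,1)y^{-1/2}$. This is immediate for $\alpha=1$. For $\alpha<1$ it follows from $\log em\le\log(emy)\log(e/y)$ and $(\log(e/y))^\beta\le Cy^{-1/2}$. Thus, for $s>h$,
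$$W_{v_s}(s-1)\ge cKx_{v_s}^{-1/2}.\tag{11}$$

Let $\Psi_s$ be the sum of $x_i^{-1/2}$ over the *correct* agents among the first $s$. While $\Psi_{s-1}\le m$, correct predecessors contribute at most $Cx_{v_s}^{-1/2}$ to $W_{v_s}(s-1)$, by (2). For large $K$, (11) then gives $D_{v_s}(s-1)\le-W_{v_s}(s-1)/2$. Apply Lemma 4.2(a) with the signs reversed. By (4) and (11), the conditional probability that $v_s$ is correct is at most $Ce^{-c(K+s/m)}$.

Stop $\Psi_s$ when it first exceeds $m$, or at $s=n$. Since $\mathbb E[x_{v_s}^{-1/2}\mid\mathcal H]\le4$ for $s>h$, the stopped value has expectation at most $Cme^{-cK}$. Fix $K$ so that this is at most $m/2$. With conditional probability at least $\frac12$, at most $m$ agents of the upper process are then correct. Consequently
$$\mathrm{Err}\ge\big(\tfrac12-n^{-2}\big)(n-m)\,e^{-C_K\Phi(m)}\ge\sqrt n$$
when $c_0$ is small enough. ∎

**Proof of Theorem 3.1:** Let $m_*$ be the order stated in the theorem. For a large constant $K$, the choice $k=\lfloor n/(Km_*)\rfloor$ satisfies the hypotheses of Theorem 3.2(1) and gives $O(m_*)$ mistakes. Conversely, if $\Phi(m)\le c_0\log n$, there are at least $\sqrt n$ expected mistakes. Otherwise $m\ge cm_*$, and Lemma 4.1 gives $\Omega(m_*)$. ∎

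### 4.3 Superlinear attachment and celebrities

We first show that, for $\alpha>1$, a set of $O(k)$ vertices touches almost all the links.

**Lemma 4.7.** *For each $\alpha>1$ there is a constant $V$ such that, if $m\to\infty$ and $m\le n^\nu$, then on $\mathcal G$ only $o(kn)$ links have both endpoints greater than $Vk$.*

**Proof:** *Step 1: every seed has almost maximal degree.* Fix a seed $u$ and put $X_j=\max_ib_i(j)-b_u(j)+\delta n$. While $X_j\le k$, Lemma 4.3 and (1) give $\pi_{ij}\le\pi_{uj}(1+CX_j/b_u(j))$ for every $i$. Therefore
$$X_{j+1}\le X_j\big(1+C\pi_{uj}/b_u(j)\big).$$
Iterating gives $X_j\le\delta n(b_u(j)/k)^C\le\delta nm^C=o(k)$. Put $\Delta_j=b_1(j)$. Every seed degree, and the maximum degree, is then $(1+o(1))\Delta_j$, uniformly in $j$.

*Step 2: the seeds grow almost linearly.* Put $\alpha'=(1+\alpha)/2$ and fix $\chi<1$ with $\alpha\chi>\alpha'$. Let $Q_j=\sum_id_i(j)^\alpha$. Since $k\le t_jQ_j$, we have $\pi_{1j}\ge f(kd_1(j)^\alpha/Q_j)$.

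The degrees sum to at most $2kj$, so $Q_j\le(2+o(1))kj\Delta_j^{\alpha-1}$. This gives $\pi_{1j}\ge\Delta_j/(4j)$, and hence $\Delta_j\ge ck(j/k)^{1/4}$. To improve this, note that $\sum_i(d_i(j)-k)\le kj$. Splitting the vertices at degree $Rk$, for a constant $R>1$, yields
$$Q_j\le j(Rk)^\alpha+(1+o(1))\tfrac R{R-1}\,kj\Delta_j^{\alpha-1}.$$
Choose $R$ large and then $V_0$ large. For $j\ge V_0k$, the first growth bound makes the first term an arbitrarily small fraction of the second, and we get $\pi_{1j}\ge f(\frac{1+\chi}2\Delta_j/j)$.

So there is a constant $c_2>0$ such that, for every $j\ge V_0k$, either $\Delta_j>c_2j$ or $\Delta_{j+1}\ge(1+\chi/j)\Delta_j$. In the second case $\Delta_j/j^\chi$ does not decrease. It follows that
$$\Delta_j\ge ck(j/k)^\chi.$$

*Step 3: late vertices receive few links.* Put $w=j/k$ and suppose $t_jk^\alpha\ge w^{-\alpha'}$. For large $w$, summing separately over the seeds and the other vertices gives
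$$k=\sum_i\pi_{ij}\ge k-k\exp(-cw^{\alpha\chi-\alpha'})+ckw^{1-\alpha'}.$$
This is impossible for $w\ge V$ if $V$ is large. Thus $t_jk^\alpha<(j/k)^{-\alpha'}$ for all $j\ge Vk$.

Let $i>Vk$. As long as $b_i(j)\le2k$, we have $\pi_{ij}\le3^\alpha(j/k)^{-\alpha'}$. These bounds sum over $j>i$ to at most $Ck(i/k)^{1-\alpha'}$, which is below $k$ for large $V$. Hence $b_i$ never exceeds $2k$, and $i$ receives at most $Ck(i/k)^{1-\alpha'}+\delta k$ links from later vertices. Since $m\to\infty$, the sum over $i>Vk$ is $o(kn)$. ∎

On such a graph, a constant number of early agents can mislead most of the society.

**Lemma 4.8.** *Fix $V\ge1$. Consider graphs with minimum degree at least $k$, where $k\to\infty$ and $m=n/k\to\infty$. Suppose a set $H_0$ of at most $Vk$ vertices touches all but $o(kn)$ links. Then there is $r=r(V)$ such that the expected number of mistakes is $\Omega(nm^{-r})$.*

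**Proof:** Let $\zeta=10^{-5}$ and $\eta_l=(\zeta/V)^l$. For some $0\le l\le V/\zeta$, at most $\zeta k$ vertices of $H_0$ have degree in $[\eta_{l+1}n,\eta_ln)$. Put $\eta=\eta_l$, which is bounded below in terms of $V$. Let $H$ be the set of vertices of $H_0$ with degree at least $\eta n$, and call them *hubs*. The number of links missing $H$ is at most
$$o(kn)+\zeta k\eta n+Vk\eta_{l+1}n\le3\zeta\eta kn.$$
Call a vertex outside $H$ a *follower* if it has at most $k/100$ neighbors outside $H$. At most $|H|+600\zeta\eta n\le\eta n/100$ vertices are not followers. Every follower has at least $0.99k$ neighbors in $H$, so $0.99k\le|H|\le Vk$.

Let $r\ge4V$ be a large integer. Condition on the first $r$ agents being hubs with wrong signals. This has probability $\Omega(m^{-r})$, and all these agents act wrongly. Call a follower *loyal* if her earlier neighbors in $H$ outnumber her other earlier neighbors by at least 2.

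Consider a follower at position $s>r$. Put $t=(s-1-r)/m$ and $\Lambda=r/V+t\ge4$. Among the first $r$ agents she has, in expectation, at least $0.99r/V$ neighbors. Given those agents, her other predecessors are a uniform sample from the remaining vertices. In expectation, this sample contains at least $0.9t$ of her neighbors in $H$ and at most $0.02t$ of her other neighbors. By Chernoff's bound, with probability at least $1-2e^{-c\Lambda}$ she sees more than $\Lambda/2$ hubs and fewer than $\Lambda/4$ others, and so is loyal. The expected number of disloyal followers is therefore at most $Cme^{-cr/V}$.

Put $s_1=\lfloor m/(20V)\rfloor$, which tends to infinity. For $r$ large enough, each of the following has conditional probability at least $0.9$:

1. No hub acts in positions $r+1,\dots,s_1$.
2. There are at most $\eta s_1/100$ disloyal followers.
3. For every $s>s_1$, at most $\eta s/50$ of the first $s$ agents are not followers.
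4. Every hub at a position $s>s_1$ has at least $\eta s/2$ earlier neighbors.

The first follows from a union bound and the second from Markov's inequality. The last two follow by summing Chernoff bounds $e^{-c\eta s}$ over $s>s_1$.

When all four hold, every hub and every loyal follower is wrong, by induction on the position. A loyal follower has margin at most $-2$, because all earlier hubs are wrong. A hub at position $s>s_1$ sees at least $\eta s/2$ agents, of whom at most $0.03\eta s$ are correct, so her margin is also at most $-2$. With conditional probability at least $0.6$, at least $n/2$ agents are therefore wrong. ∎

**Proof of Theorem 3.3:** Let $\alpha>1$. Take $V$ and $r$ from Lemmas 4.7 and 4.8, and put $b=\min\{\nu,1/(2r)\}$. If $m\le\log n/(4\log(1/q))$, Lemma 4.1 gives $\mathrm{Err}\ge\sqrt n$. If $m>n^b$, it gives $\mathrm{Err}\ge qn^b/3$. In between, Lemmas 4.3, 4.7 and 4.8 give $\mathrm{Err}=\Omega(nm^{-r})=\Omega(\sqrt n)$. This proves the first statement.

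Now consider a celebrities graph. Commoners who precede all the celebrities contribute at least $qn/(2(M+1))$ expected mistakes, so we may assume $M\ge2$. With probability at least $c(M/n)^2$, the first two agents are celebrities with wrong signals and the next two are commoners. The first two then act wrongly. Every subsequent agent sees at least two predecessors, so by induction everyone is wrong. The expected number of mistakes is thus at least $c\max\{n/M,\,M^2/n\}\ge cn^{1/3}$. ∎
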